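# Choosing the Positions in CountSketch

Claude

*Autonomous unpublished manuscript*

## Abstract

A CountSketch adds each row of a matrix, with a sign, to one of $m$ buckets. Li, Lin, Liu, Vakilian and Woodruff proposed to learn the buckets by a greedy pass, which tries all $m$ buckets for each row and keeps the one with the smallest approximation error. We ask how many buckets such a pass needs to try.

We first show that trying all of them with this objective can be worse than random placement by an unbounded factor, even after the values are optimized. We then study passes that are offered $c$ random candidate buckets per row and cannot see later rows. For every fixed $c$, the optimal number of buckets is
$$\Theta\big(d^{\,1+1/(2^c-1)}/\epsilon^2\big)\qquad\text{and}\qquad\Theta\big(k^{\,1+1/(2^c-1)}+k/\epsilon\big)$$
for $d$-dimensional subspace embeddings and rank-$k$ approximation, respectively. Thus a second candidate lowers the classical $d^2$ to $d^{4/3}$. With doubly logarithmically many candidates we obtain $O(d\log d/\epsilon^2)$ and $O(k\log k+k/\epsilon)$ on every input.

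## 1 Introduction

Li, Lin, Liu, Vakilian and Woodruff [LLL+23] extended the learned sketches of [IVY19] by learning where the non-zero entries of a CountSketch go. Their motivating example is the identity matrix. Random positions need $\Omega(d^2)$ buckets to keep its $d$ rows apart, while well-chosen positions need only $d$.

Their first algorithm is a greedy search. It visits the rows once and fixes the bucket of each row after trying every bucket against the whole training matrix. They prove that it beats random placement on two input distributions, and they identify its cost as its main drawback.

Classical CountSketch is also a single pass, in which each row is offered one bucket. It is natural to ask what lies between these two extremes. How much choice does a pass need to avoid the birthday paradox on *every* input, and how should it use that choice?

**The Model.** A *$c$-choice rule* fixes a distribution $\mathcal D$ on non-empty subsets of $[m]$ of size at most $c$, independently of the entries of the input. At step $t$ it receives the row $a_t$ and a fresh independent sample $J_t\sim\mathcal D$. It must then irrevocably choose a bucket in $J_t$ and a sign. It may use private randomness and everything it has seen so far.

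We require success with probability $0.9$ on every fixed input, with $m$ independent of the number of rows. Throughout,
$$\gamma=2^c-1 .$$

**Our Results.** We first show that the greedy search has no worst-case guarantee. For every $m$ and every $k\ge3$, it can put $k-1$ indispensable rows into one bucket, and no choice of values repairs this (Section 4).

We then give a $c$-choice rule that only tests whether a bucket is already heavy. It needs $O(\gamma k^{1+1/\gamma}+k/\epsilon)$ buckets for rank-$k$ approximation (Section 5) and $O(\gamma d^{1+1/\gamma}/\epsilon^2)$ for a subspace embedding (Section 6). Without the factor $\gamma$, both expressions are lower bounds for all $c$-choice rules and all candidate distributions (Section 7).

| Candidates per row | Subspace embedding | Rank-$k$ approximation |
|---|---|---|
| $1$ (classical upper bounds) | $\Theta(d^2/\epsilon^2)$ | $\Theta(k^2+k/\epsilon)$ |
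| $2$ | $\Theta(d^{4/3}/\epsilon^2)$ | $\Theta(k^{4/3}+k/\epsilon)$ |
| $3$ | $\Theta(d^{8/7}/\epsilon^2)$ | $\Theta(k^{8/7}+k/\epsilon)$ |
| $\log_2\log_2 d+O(1)$, resp. $\log_2\log_2k+O(1)$ | $O(d\log d/\epsilon^2)$ | $O(k\log k+k/\epsilon)$ |

For comparison, Theorem 6.1 of [LLL+23] gives a nearly linear embedding when there are few rows of large leverage and an oracle identifies them. We need neither condition. Theorem 5.1 of [LLL+23] obtains $O(k\log k+k/\epsilon)$ by appending a row sample drawn using the whole training matrix. We obtain it with exactly one entry $\pm1$ per column, fixed before the next row is seen.

Our embedding and low-rank guarantees concern the matrix on which the pass is run. The remaining gap $\gamma$ is constant for fixed $c$ and at most logarithmic in general. We do not know whether it can be removed.

**Additional Related Work.** Oblivious sketches with one non-zero per column need $\Theta(d^2/\epsilon^2)$ rows [CW13, MM13, NN13, LL22]. Writing each row to two buckets obliviously still requires $\Omega(d^2)$ rows for small constant $\epsilon$ [NN14], so choosing between two buckets is polynomially better than using both. Nearly linear oblivious bounds use more non-zeros per column [NN13, CDD24, Hei26] or incoherent inputs [BDN15, CFS21].

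When the whole matrix is available and real weights are allowed, $O(d/\epsilon^2)$ and $O(k/\epsilon)$ selected rows suffice [BSS12, BDM14]. The closest model to ours is online row sampling [CMP16], where decisions are also irrevocable. With additive error $\delta$, it requires $\Theta(\epsilon^{-2}d\log(\epsilon\|A\|^2/\delta))$ rows. Our bounds have no additive error and do not depend on the conditioning of $A$.

The benefit of a few random choices is classical in hashing [ABKU99]. Our sequence of tables, with its doubly exponential decay of overflow, comes from the multilevel hashing of Broder and Karlin [BK90]. Our collision lemma is in the spirit of the lower bounds in [Vöc03, FKK24]. In our setting every row must be kept, buckets hold arbitrarily many rows, and the importance of a row depends on rows yet to come. Stopped matrix martingales were used in a related way for resparsification [KPPS17].

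## 2 Preliminaries

**Notation.** The input $A\in\mathbb R^{n\times d}$ has rows $a_1^\top,\dots,a_n^\top$, and $A_t$ consists of the first $t$ rows. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[A]_k$ for a best rank-$k$ approximation.

**CountSketch.** A CountSketch $S\in\mathbb R^{m\times n}$ has one entry $\sigma_t\in\{\pm1\}$ in column $t$ and zeros elsewhere. The rows of $SA$ are the *bucket sums*. We write $S_t$ for $S$ with all columns after the $t$-th set to zero.

**Low-rank approximation.** Let $\mathrm{OPT}=\|A-[A]_k\|_F^2$ and
$$\mathrm{err}(S,A)=\min\{\|A-X\|_F^2:\ \operatorname{rank}X\le k,\ \mathrm{row}(X)\subseteq\mathrm{row}(SA)\}.$$

**Subspace embeddings.** $S$ is an *$\epsilon$-embedding* of $A$ if $\big|\|Sx\|^2-\|x\|^2\big|\le\epsilon\|x\|^2$ for all $x\in\mathrm{col}(A)$. Equivalently, $|\langle Sx,Sy\rangle-\langle x,y\rangle|\le\epsilon\|x\|\|y\|$ for all $x,y\in\mathrm{col}(A)$.

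**Ridge leverage scores.** Following [CMM17], define
$$\lambda_t=\frac{\|A_t-[A_t]_k\|_F^2}{k},\qquad H_t=A_t^\top A_t+\lambda_tI,\qquad |b|_t^2=b^\top H_t^\dagger b .$$
For $s\le t$ and $b\in\mathrm{row}(A_s)$,
$$|a_s|_t\le1,\qquad\sum_{i\le t}|a_i|_t^2\le2k,\qquad |b|_t\le|b|_s .\tag{1}$$
The first bound follows from $a_sa_s^\top\preceq H_t$. In the second, the top $k$ singular values contribute at most $k$, and so do the rest. The third follows from $H_s\preceq H_t$. For $k=d$ these are ordinary leverage scores.

## 3 Description of the Approach

We split the buckets into $c$ tables, and each row takes the first candidate that is not full.

> **Algorithm 1: Multilevel placement**
>
> **Parameters:** $k$, $c$, a threshold $\theta\le1$, and $m$ divisible by $2^c$.
>
> Create tables $T_1,\dots,T_c$, where $T_i$ has $m_i=2^{-i}m$ buckets, all with sum $b_j=0$. For $t=1,\dots,n$:
> 1. Draw $j_i\in T_i$ uniformly and independently for $i=1,\dots,c$.
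> 2. Call bucket $j$ *full* if $|b_j|_t^2>\theta$. Let $j$ be the first of $j_1,\dots,j_{c-1}$ that is not full. If there is none, let $j=j_c$.
> 3. Draw a uniform sign $\sigma_t$. Set $S_{jt}=\sigma_t$ and $b_j\leftarrow b_j+\sigma_ta_t$.

**Why the past suffices.** Adding $a_t$ to a bucket with sum $b$ creates the error $\pm(a_tb^\top+ba_t^\top)$. Its importance is measured in the final norm $|\cdot|_n$, which is not yet known. By (1), however, a vector that is light now is also light in the final norm. A full bucket may become available again as the norm shrinks.

**Where the exponent comes from.** Suppose that a fraction $f$ of the rows reaches a table. That table holds leverage about $fk$, so about a fraction $fp$ of its buckets are full, where $p\approx k/(\theta m)$. Hence a fraction $f^2p$ moves on. After $c$ tables the fraction is $p^\gamma$, and we need $kp^\gamma\lesssim1$. Appendix B makes this precise.

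**Time Complexity.** A step updates the $d\times d$ matrix $H_t^\dagger$ and evaluates at most $c-1$ quadratic forms. Earlier rows are never revisited. This is more expensive than random placement. Once built, $S$ is applied as quickly as any CountSketch.

## 4 Position Choice: Greedy Search

The greedy search [LLL+23, Algorithm 3] starts from $S=0$. For each row in turn, it adds the bucket and sign that minimize $\mathrm{err}(S,A)$. A second stage then optimizes the values. That paper analyzes the order of non-increasing row norms and also discusses random order. Both can fail on the training matrix itself.

**Theorem 4.1.** *Let $k\ge3$, $m\ge1$ and $\rho>1$. There is a matrix $A$ with $\mathrm{OPT}>0$ such that greedy search in non-increasing norm order, with any tie-breaking, returns positions for which every choice of real values has $\mathrm{err}(S,A)\ge\rho\cdot\mathrm{OPT}$. For uniformly random order, there is a matrix on which this happens with probability at least $(1-1/k)(1-2/k)$.*

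In the example, every bucket helps slightly to approximate a dominant direction whose main rows have not yet been placed. The search protects these buckets by sending all other important rows to a single one. The proof is in Appendix D.

## 5 Position Choice: Low-Rank Approximation

**Theorem 5.1.** *Let $\epsilon\in(0,1]$ and $\gamma\le\log_2(2k)$. Run Algorithm 1 with $\theta=1/(20000\gamma)$ and a suitable*
$$m=O\big(\gamma k^{1+1/\gamma}+k/\epsilon\big).$$
*For every $A$, with probability at least $0.9$, $\mathrm{err}(S,A)\le(1+\epsilon)\mathrm{OPT}$.*

All implicit constants in our theorems are absolute. The largest admissible $c$ has $\gamma\ge\frac13\log_2(2k)$, which gives $m=O(k\log(2k)+k/\epsilon)$.

The fullness test protects the top singular directions whose squared singular value is at least $\mathrm{OPT}/k$. The others may collide, and we bound their effect by second moments. The proof is in Appendix B.4.

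## 6 Position Choice: Second-Order Optimization

For Hessian sketching, the relevant property is the subspace embedding property [LLL+23, Section 6]. The same algorithm provides it.

**Theorem 6.1.** *Let $\epsilon\in(0,1]$ and $\gamma\le\log_2(2d)$. Run Algorithm 1 with $k=d$, $\theta=\epsilon^2/(5000\gamma)$ and a suitable*
$$m=O\big(\gamma d^{1+1/\gamma}/\epsilon^2\big).$$
*For every $A$, with probability at least $0.9$, $S$ is an $\epsilon$-embedding of $A$.*

For $c=2$, the algorithm inspects just one bucket per row and uses $O(d^{4/3}/\epsilon^2)$ buckets. The proof is in Appendix B.2.

## 7 Position Choice: Lower Bounds

**Theorem 7.1.** *Let $c\ge1$ and $\epsilon\in(0,1/2]$, and consider any $c$-choice rule with $m$ buckets.*

1. *If $d\ge337$ and the rule gives an $\epsilon$-embedding of every matrix with $d$ columns with probability at least $0.9$, then $m=\Omega(d^{1+1/\gamma}/\epsilon^2)$.*
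2. *If $k\ge2$ and the rule gives $\mathrm{err}(S,A)\le(1+\epsilon)\mathrm{OPT}$ for every matrix with probability at least $0.9$, then $m=\Omega(k^{1+1/\gamma}+k/\epsilon)$.*

*The bound $\Omega(k^{1+1/\gamma})$ holds even if the rule knows $A$ in advance and the values are optimized afterwards.*

The proof, in Appendix C, has two ingredients. The first shows that no rule improves on the recursion $f\mapsto f^2p$. The second uses one extra column to make a rule place each row before learning what matters about it. This second step gives the dependence on $\epsilon$, and it uses entries exponentially large in $n$.

## A Preliminaries: Martingale Inequalities

We write $\mathbb E_{t-1}$ for expectation given all random choices made before step $t$.

**Lemma A.1** ([Tro11, Theorem 3.1]). *Let $Y_t=\sum_{s\le t}X_s$ be a martingale of symmetric $r\times r$ matrices with $\|X_s\|\le R$. Let $h(u)=(1+u)\ln(1+u)-u$. For $y,v>0$,*
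$$\Pr\Big[\exists t:\ \lambda_{\max}(Y_t)\ge y\ \text{ and }\ \Big\|\sum_{s\le t}\mathbb E_{s-1}X_s^2\Big\|\le v\Big]\le r\,e^{-(v/R^2)h(Ry/v)}\le r\Big(\frac{ev}{Ry}\Big)^{y/R}.$$

For non-symmetric square matrices, symmetric dilation gives the same bound for $\|Y_t\|$ with $2r$ in place of $r$. The variance condition is then imposed on both $\sum\mathbb E_{s-1}X_sX_s^\top$ and $\sum\mathbb E_{s-1}X_s^\top X_s$.

We also use Doob's maximal inequality and the following conditional union bound. For adapted events, the probability that one of them occurs and that their conditional probabilities sum to at most $x$ is at most $x$. To see this, count the events only while the running sum is at most $x$.

## B Upper Bounds: Omitted Proofs

Throughout this appendix,
$$\Lambda=\log_2(2k)\ge\gamma,\qquad p=(2k)^{-1/\gamma}\le\tfrac12,\qquad m\ge\frac{Ck}{p\theta},\tag{2}$$
where $C$ is a sufficiently large absolute constant.

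Let $p_i(t)$ be the fraction of full buckets in $T_i$ at step $t$. Define
$$\pi_i(t)=\prod_{l\le i}p_l(t),\qquad\pi_0(t)=1,\qquad\mu_t=\sum_{i=1}^c\frac{\pi_{i-1}(t)}{m_i}.$$
Since $A$ is fixed, these quantities are determined by the choices before step $t$. Given those choices, row $t$ reaches $T_i$ with probability $\pi_{i-1}(t)$. It lands in any given bucket with probability at most $\mu_t$.

### B.1 Decay of the Overflow

The stream can be arbitrarily long, so we cannot take a union bound over time. Instead we bound moments at each time, giving up half of the moment order at each table.

**Lemma B.1.** *For every $t$ and $0\le i<c$,*
$$\|\pi_i(t)\|_{L^\Lambda}\le q_i:=2^{-i}p^{2^i-1}.$$
*Consequently $\|\mu_t\|_{L^\Lambda}\le4/m$.*

*Proof.* Put $r_i=2^{c-1-i}\Lambda$. Then $\Lambda\le r_i\le\Lambda^2$ and $q_i\ge\Lambda^{-1}(2k)^{-1/2}$. Hence $r_i\le C_0kq_i$ for an absolute constant $C_0$.

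We prove by induction on $i$ that $\|\pi_i(t)\|_{L^{r_i}}\le q_i$ for all $t$. The case $i=0$ is trivial.

Fix $1\le i<c$ and $t$. For $s<t$, let $\ell_s=|a_s|_t^2$, and let $L_s$ be the value of $\sum_{j\in T_i}|b_j|_t^2$ after step $s$.

If row $s$ enters $T_i$, its bucket is not full. By (1), the previous sum $b$ of that bucket satisfies $|b|_t\le|b|_s\le1$. The increment of $L$ is $\ell_s+2\sigma_sb^\top H_t^\dagger a_s$. Averaging over the sign,
$$\mathbb E_{\sigma_s}e^{(L_s-L_{s-1})/2}\le e^{\ell_s/2}\cosh\sqrt{\ell_s}\le e^{\ell_s}\le1+2\ell_s .$$
The row enters $T_i$ with conditional probability at most $\pi_{i-1}(s)$. Therefore
$$\exp\Big(\tfrac12L_s-2\sum_{u\le s}\pi_{i-1}(u)\ell_u\Big)$$
is a supermartingale. It follows that
$$L_{t-1}\le4\sum_{s<t}\pi_{i-1}(s)\ell_s+2Y,$$
where $Y\ge0$ and $\Pr[Y>y]\le e^{-y}$. In particular $\|Y\|_{L^r}\le r$ for $r\ge1$. By Minkowski's inequality, (1) and the induction hypothesis,
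$$\|L_{t-1}\|_{L^{r_{i-1}}}\le8kq_{i-1}+2r_{i-1}\le(8+2C_0)kq_{i-1}.$$

Now $p_i(t)\le L_{t-1}/(\theta m_i)$ and $r_{i-1}=2r_i$. By Cauchy–Schwarz,
$$\|\pi_i(t)\|_{L^{r_i}}\le\frac{(8+2C_0)k\,2^iq_{i-1}^2}{\theta m}=\frac{4(8+2C_0)k}{p\theta m}\,q_i\le q_i .$$

Finally, $\|\mu_t\|_{L^\Lambda}\le\frac2m\sum_{i\ge1}p^{2^{i-1}-1}\le\frac4m$. ∎

### B.2 Proof of Theorem 6.1

We prove a more general statement, which we also need for low-rank approximation.

**Lemma B.2.** *Let $\eta\in(0,1]$ and $\theta=\eta^2/(5000\gamma)$. Let $G$ be a fixed matrix such that $U=AG$ has at most $k$ columns, $U^\top U=I$ and $G^\top H_nG\preceq2I$. Then $\|U^\top S^\top SU-I\|\le\eta$ with probability at least $0.99$.*

*Proof.* Put $u_t=G^\top a_t$ and $\ell_t=\|u_t\|^2$, so that $\sum_tu_tu_t^\top=I$ and $\sum_t\ell_t\le k$. Let $w_t=G^\top b$, where $b$ is the sum in the bucket chosen at step $t$, just before $a_t$ is added. By the hypothesis on $G$ and (1),
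$$\|w_t\|^2\le2|b|_n^2\le2|b|_t^2 .\tag{3}$$
Expanding one step at a time gives
$$U^\top S_t^\top S_tU=\sum_{s\le t}u_su_s^\top+Z_t+Z_t^\top,\qquad Z_t=\sum_{s\le t}\sigma_su_sw_s^\top .$$

Let $\tau$ be the first time at which $\|Z_t\|>\eta/2$, with $\tau=\infty$ if there is none. It suffices to show that $\tau=\infty$ with probability at least $0.99$. For $t\le\tau$ we have $U^\top S_{t-1}^\top S_{t-1}U\preceq2I$, and hence
$$\mathbb E_{t-1}w_tw_t^\top\preceq2\mu_tI,\qquad\mathbb E_{t-1}\|w_t\|^2\le2k\mu_t .\tag{4}$$
Set $K=1000$.

**Step 1: no large increments.** Call step $t$ *bad* if $\min(1,\gamma\ell_t)\|w_t\|^2>2\theta$. By (3), a bad step must use the last table.

Let $N_t$ be the value of $\sum_{j\in T_c}\|G^\top b_j\|^2$ after step $t$, and let $\Gamma=\sum_t\ell_t\pi_{c-1}(t)$. Then $N_t$ is a non-negative submartingale, and
$$\mathbb EN_n=\mathbb E\Gamma\le kq_{c-1}.$$
With probability at least $1-2/K$, both $\Gamma$ and $\max_tN_t$ are therefore at most $Kkq_{c-1}$.

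The conditional probability that step $t$ is bad is at most $\pi_{c-1}(t)\gamma\ell_tN_{t-1}/(2\theta m_c)$. On the preceding event, these probabilities sum to at most
$$\frac{\gamma K^2k^2q_{c-1}^2}{2\theta m_c}=\frac{2\gamma}{2^c}\cdot\frac{K^2k^2p^{\gamma-1}}{\theta m}\le\frac{2K^2kp^\gamma}{C}=\frac{K^2}{C}.$$
So a bad step occurs with probability at most $2/K+K^2/C$.

**Step 2: the variance.** Let $V=\sum_t\mu_tu_tu_t^\top$. For a unit vector $x$, the weights $\langle u_t,x\rangle^2$ sum to $1$. Jensen's inequality gives $(x^\top Vx)^\Lambda\le\sum_t\mu_t^\Lambda\ell_t$. By Lemma B.1,
$$\mathbb E\|V\|^\Lambda\le k(4/m)^\Lambda\le(8/m)^\Lambda .$$
Thus $\|V\|\le8K/m$ with probability at least $1-1/K$. For $C\ge16K$, this implies
$$2\sum_t\mu_t\ell_t\le2k\|V\|\le p\theta .\tag{5}$$

In Steps 3 and 4, sums include only steps $s\le\tau$ that are not bad. This restriction does not depend on $\sigma_s$.

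**Step 3: rows with $\ell_s\le1/\gamma$.** Their contribution to $Z_t$ is a martingale with increments of norm at most $R=\sqrt{2\theta/\gamma}$. By (4), both of its variance sums have norm at most $p\theta$ on the event (5).

Apply Lemma A.1 with $y=12\sqrt{2\theta\gamma}<\eta/4$. Here $y/R=12\gamma$ and $Ry=24\theta$. The probability that (5) holds and the contribution ever reaches norm $y$ is at most
$$2k(ep/24)^{12\gamma}\le(2k)^{-11}.$$

**Step 4: rows with $\ell_s>1/\gamma$.** Since $\sum u_su_s^\top\preceq I$, their contribution to $Z_t$ has squared norm at most $\|\sum w_sw_s^\top\|$.

Each term $w_sw_s^\top$ has norm at most $2\theta$. On the event (5), the sum of their conditional means has norm at most $2\gamma\sum_s\mu_s\ell_s\le\gamma p\theta$. The variance sum of the centered terms then has norm at most $2\gamma p\theta^2$.

Apply Lemma A.1 to the centered terms, with $R=2\theta$ and deviation $24\theta\gamma$. The failure probability is again at most $(2k)^{-11}$. Otherwise $\|\sum w_sw_s^\top\|\le25\theta\gamma<\eta^2/16$ at all times.

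The total failure probability is at most $3/K+K^2/C+2^{-10}<0.01$. Outside these events, $\|Z_t\|<\eta/2$ for all $t\le\min(\tau,n)$. Hence $\tau=\infty$. ∎

For Theorem 6.1, take $k=d$ and $\eta=\epsilon$, and choose $G$ so that $AG$ is an orthonormal basis of $\mathrm{col}(A)$. Then $\lambda_n=0$ and $G^\top H_nG=I$. Condition (2) is met by $m=O(\gamma d^{1+1/\gamma}/\epsilon^2)$. ∎

### B.3 Approximate Matrix Products

**Lemma B.3.** *For every fixed matrix $X$ with $n$ rows, with probability at least $0.99$,*
$$\|X^\top S^\top SX-X^\top X\|_F^2=O(\|X\|_F^4/m).$$

*Proof.* The process $\|S_tX\|_F^2$ is a non-negative submartingale with final mean $\|X\|_F^2$. Stop when it exceeds $200\|X\|_F^2$. This happens with probability at most $1/200$.

The error matrix is a sum of martingale differences $\sigma_t(x_ty_t^\top+y_tx_t^\top)$. Here $x_t^\top$ is row $t$ of $X$, and $y_t^\top$ is the row of $S_{t-1}X$ for the chosen bucket. Up to the stopping time, $\mathbb E_{t-1}\|y_t\|^2\le200\mu_t\|X\|_F^2$.

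Since $\mathbb E\mu_t\le4/m$, the stopped sum has expected squared Frobenius norm at most $3200\|X\|_F^4/m$. Markov's inequality completes the proof. ∎

### B.4 Proof of Theorem 5.1

We use Lemma B.2 with $\eta=1/2$. If $\mathrm{OPT}=0$, it applies to an orthonormal basis of $\mathrm{col}(A)$ and gives $\mathrm{row}(SA)=\mathrm{row}(A)$. So assume $\lambda:=\mathrm{OPT}/k>0$.

As in [CMM17], split the top $k$ left singular vectors as $U=[U_1\ U_2]$, where $U_1$ contains those with squared singular value at least $\lambda$. Put $R=A-U_1U_1^\top A$. Then $\|R\|_F^2\le2\,\mathrm{OPT}$. If $U_2$ is non-empty, then also $\|R\|^2\le\lambda$.

Let $V_1$ and $\Sigma_1$ be the right singular vectors and singular values that go with $U_1$. For $G=V_1\Sigma_1^{-1}$ we have $AG=U_1$ and $G^\top H_nG=I+\lambda\Sigma_1^{-2}\preceq2I$.

Apply Lemma B.2 to this $G$, and Lemma B.3 to $[\,U/\sqrt k\ \ \ R/\|R\|_F\,]$. With probability at least $0.98$, we get $U_1^\top S^\top SU_1\succeq I/2$ and
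$$\begin{aligned}\|U^\top S^\top SU-I\|_F^2&=O(k^2/m),\\ \|U^\top S^\top SR-U^\top R\|_F^2&=O(k\,\mathrm{OPT}/m),\\ \|R^\top S^\top SR-R^\top R\|_F^2&=O(\mathrm{OPT}^2/m).\end{aligned}\tag{6}$$

Let $P$ be the orthogonal projector onto $\mathrm{col}(SU_1)$, and set
$$X=U_1(SU_1)^\dagger SA+U_2(SU_2)^\top(I-P)SA .$$
This matrix has rank at most $k$, and its rows lie in $\mathrm{row}(SA)$. With $E=PSU_2$, orthogonality gives
$$\|A-X\|_F^2=\mathrm{OPT}+\|(SU_1)^\dagger SR\|_F^2+\|U_2^\top R-U_2^\top S^\top SR+E^\top SR\|_F^2 .$$
The middle term is at most $4\|U_1^\top S^\top SR\|_F^2$, which is $O(k\,\mathrm{OPT}/m)$ because $U_1^\top R=0$. By (6), it remains to bound $E^\top SR$ when $U_2$ is non-empty.

First, $\|E\|_F^2\le2\|U_1^\top S^\top SU_2\|_F^2=O(k^2/m)$. Next, $E^\top E\preceq U_2^\top S^\top SU_2=I+\Delta$ with $\|\Delta\|_F=O(k/\sqrt m)$. Therefore
$$\|E^\top E\|_F^2\le\operatorname{tr}\big(E^\top E(I+\Delta)\big)\le\|E\|_F^2+\|E^\top E\|_F\|\Delta\|_F,$$
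which gives $\|E^\top E\|_F=O(k/\sqrt m)$.

Let $\Delta'=R^\top S^\top SR-R^\top R$, and write $s_i(\cdot)$ for singular values. Weyl's inequality gives $s_i(SR)^2\le\lambda+s_i(\Delta')$. By von Neumann's trace inequality and Cauchy–Schwarz,
$$\|E^\top SR\|_F^2\le\sum_is_i(E)^2s_i(SR)^2\le\lambda\|E\|_F^2+\|E^\top E\|_F\|\Delta'\|_F=O(k\,\mathrm{OPT}/m).$$

Thus $\mathrm{err}(S,A)\le(1+O(k/m))\mathrm{OPT}$. Together with (2), this proves the theorem. ∎

## C Lower Bounds: Omitted Proofs

### C.1 Forced Collisions

A step is a *collision* if its bucket has received an earlier row.

**Lemma C.1.** *Let $1\le x\le n/2$ and $m\le2^{-19}n(n/x)^{1/\gamma}$. On $n$ rows, every $c$-choice rule makes at least $x$ collisions with probability at least $0.9$. This holds even if the rule has side information that is independent of the candidate sets.*

*Proof.* Put $\alpha=(512x/n)^{1/\gamma}$. If $\alpha>1/4$, then $(n/x)^{1/\gamma}<2048$ and $m\le n/2$, so the claim is immediate. Assume $\alpha\le1/4$. The hypothesis on $m$ gives $\alpha\le n/(1024m)$.

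Call a bucket *free* if it has received no row. Let $f_i$ be the current probability that a sample from $\mathcal D$ contains at most $c-i$ free buckets. Then $f_0=1$, and each $f_i$ is non-decreasing in time.

Set $\phi_i=2^i\alpha^{2^i-1}$, so that $\phi_0=1$ and $\phi_i\le\phi_{i-1}/2$. For $i=1,\dots,c$, stage $i$ consists of the next $\lfloor n2^{-i-1}\rfloor$ rows. This is at least $n2^{-i-2}$ rows, since $n\ge512\cdot4^\gamma$.

Suppose that $f_{i-1}\ge\phi_{i-1}$ when stage $i$ begins. While $f_i<\phi_i$, the family $\mathcal G$ of candidate sets with exactly $c-i+1$ free buckets has probability $f_{i-1}-f_i\ge\phi_{i-1}/2$.

Call a free bucket *thin* if the sets in $\mathcal G$ that contain it have total probability below $\phi_{i-1}/(4m)$. With probability at least $\phi_{i-1}/4$, the next candidate set lies in $\mathcal G$ and contains no thin bucket. Call such a step *productive*. A productive step is either a collision or increases $f_i$ by at least $\phi_{i-1}/(4m)$. Once $f_i\ge\phi_i$, we declare all remaining steps of the stage productive.

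The number of productive steps stochastically dominates a binomial variable with mean at least
$$\nu_i=n\alpha^{2^{i-1}-1}/32 .$$
By Chebyshev's inequality, it is at least $\nu_i/2$ except with probability $4/\nu_i$. In that case, either the stage has at least $\nu_i/4\ge x$ collisions, or it ends with $f_i\ge\phi_i$, because
$$\frac{\nu_i}{4}\cdot\frac{\phi_{i-1}}{4m}=2^i\alpha^{2^i-2}\frac{n}{1024m}\ge\phi_i .$$
These failure probabilities sum to at most $\frac1{4x}\sum_{l\ge1}\alpha^l\le\frac1{12}$.

If we reach $f_c\ge\phi_c\ge2\alpha^\gamma$, at least $n/2$ rows remain. Each of them has no free candidate with conditional probability at least $2\alpha^\gamma$. The corresponding binomial mean is at least $512x$, so there are at least $x$ collisions except with probability $1/128$. Finally, $1/12+1/128<0.1$. ∎

### C.2 Hiding the Current Row

The following construction is related to the binary-search attack on sampling in [BY20]. For $Z\in[-1,1]^{n\times r}$ with rows $z_t^\top$, and for $K\ge2$, let $\mathcal H_K(Z)$ be the $n\times(r+1)$ matrix whose $t$-th row is
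$$K^t\Big(1,\ -\sum_{s<t}K^{-s}z_s^\top\Big).$$

**Lemma C.2.** *The first $t$ rows of $\mathcal H_K(Z)$ depend only on $z_1,\dots,z_{t-1}$. The column space of $\mathcal H_K(Z)$ contains the columns of a matrix $Z'$ whose entries differ from those of $Z$ by at most $1/(K-1)$.*

*Proof.* The first claim is clear. For the second, add $\sum_{s\le n}K^{-s}Z_{si}$ times the first column to column $i+1$. The $t$-th entry becomes $Z_{ti}+\sum_{s>t}K^{t-s}Z_{si}$. ∎

**Remark C.3.** Randomness is necessary, even when every bucket is a candidate. Against a deterministic rule, take $r=1$ and $K=3$, and let $z_t$ be the sign that the rule gives to row $t$. Then $\sigma_tz'_t\in[1/2,3/2]$ for all $t$, so $\|Sz'\|^2/\|z'\|^2\ge n/(9m)$. No bounded number of buckets suffices, already for $d=2$.

In the next two subsections the input is random. A rule that succeeds on every fixed input with probability $0.9$ also does so on a random one. There are finitely many possible pairs $(Z,S)$, so $K$ can be fixed large enough for all of them at once.

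### C.3 Proof of Theorem 7.1, Part 1

Let $q=\lfloor1/(4\epsilon^2)\rfloor\ge1$, $r=\lfloor(d-1)/21\rfloor\ge16$ and $n=qr$. Suppose that
$$m\le2^{-19}n(r/8)^{1/\gamma}.$$

Mark each $t\in[n]$ independently with probability $1/q$. Cut $[n]$ into intervals after every multiple of $q$ and on both sides of every marked index. Let the columns of $Z$ be the indicator vectors of these intervals, in order. Row $z_t$ depends only on the marks up to time $t$.

By Markov's inequality, with probability at least $0.9$ there are at most $10r$ marks. In that case $Z$ has at most $21r\le d-1$ columns.

Let $A$ be obtained by applying $\mathcal H_K$ to $Z$, truncated or padded with zeros to $d-1$ columns. By Lemma C.2, the mark of $t$ is independent of everything up to and including the placement of row $t$.

Call step $t$ *exposed* if the row of $S_{t-1}Z$ for its bucket is non-zero. If a collision is not exposed, then the previous step in the same bucket left a zero sum, so that step was exposed. Hence the number of exposed steps is at least half the number of collisions.

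By Lemma C.1 with $x=8q$, there are at least $4q$ exposed steps with probability at least $0.9$. The probability that the first $4q$ exposed steps exist and are all unmarked is at most $(1-1/q)^{4q}\le e^{-4}$. So with probability above $0.7$, no column is truncated and some step $t$ is both exposed and marked.

In that case $e_t$ is a column of $Z$. Since $t$ is exposed, some column $y$ has a non-zero sum in the bucket of $t$ just before step $t$. The interval of $y$ ends before $t$, so this integer sum never changes again. Therefore
$$\langle e_t,y\rangle=0,\qquad|\langle Se_t,Sy\rangle|\ge1,\qquad\epsilon\|e_t\|\|y\|\le\epsilon\sqrt q\le\tfrac12 .$$
For large $K$, the corresponding columns of $Z'$ show that $S$ is not an $\epsilon$-embedding of $A$. This is a contradiction, so $m=\Omega(d^{1+1/\gamma}/\epsilon^2)$. ∎

### C.4 Proof of Theorem 7.1, Part 2

**The term $k^{1+1/\gamma}$.** Take $A=I_k$, for which $\mathrm{OPT}=0$. A single collision gives $\operatorname{rank}(SA)<k$ whatever the values are, and hence positive error. Lemma C.1 with $x=1$ gives $m=\Omega(k^{1+1/\gamma})$. The same input shows that $m\ge k$.

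**The term $k/\epsilon$.** Let $n=4m$. Let the rows of $Z\in\mathbb R^{n\times(k-1)}$ cycle through the standard basis vectors, with independent uniform signs. Then $\|Z\|_F^2=n$ and $\|Z\|^2\le2n/(k-1)$.

The first $k$ rows of $\mathcal H_K(Z)$ are linearly independent. Put
$$A=[\,L\,\mathcal H_K(Z)\ \ \ I_n\,],$$
where $L$ is so large that the top $k$ singular values $s_1,\dots,s_k$ of $A$ are always at least $\sqrt2$. The other $n-k$ singular values equal $1$, so $\mathrm{OPT}=n-k$.

Let $u_l$ and $v_l$ be the top left and right singular vectors. The matrix $U=[u_1\cdots u_k]$ is an orthonormal basis of $\mathrm{col}(\mathcal H_K(Z))$. Let $P$ be the orthogonal projector onto $\mathrm{row}(S)$.

The minimum defining $\mathrm{err}(S,A)$ is attained at $A\Pi$, where $\Pi$ projects onto a subspace of $\mathrm{row}(SA)$ of dimension at most $k$. Since $A^\top A\preceq I+\sum_l(s_l^2-1)v_lv_l^\top$,
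$$\mathrm{err}(S,A)-\mathrm{OPT}\ge\sum_{l\le k}(s_l^2-1)\|v_l-\Pi v_l\|^2 .$$
We have $v_l=A^\top u_l/s_l$, and $\Pi v_l=A^\top y_l$ for some $y_l\in\mathrm{row}(S)$. Since $AA^\top\succeq I$, it follows that $\|v_l-\Pi v_l\|\ge\|(I-P)u_l\|/s_l$. Using $Z'=UU^\top Z'$, we obtain
$$\mathrm{err}(S,A)-\mathrm{OPT}\ge\tfrac12\|(I-P)U\|_F^2\ge\frac{\|(I-P)Z'\|_F^2}{2\|Z'\|^2}.\tag{7}$$

If bucket $j$ holds $n_j$ rows, then $\|PZ\|_F^2=\sum_{j:n_j>0}\|(SZ)_j\|^2/n_j$. We follow this sum as the rows are placed. The first row in a bucket increases it by $1$.

The sign of $z_t$ is independent of the placement of row $t$. So a later row changes a term $\|b\|^2/l$ into one with conditional mean $(\|b\|^2+1)/(l+1)$. This is an increase of at most $1/2$.

Hence $\mathbb E\|PZ\|_F^2\le m+(n-m)/2=5n/8$. By Markov's inequality, $\|(I-P)Z\|_F^2\ge n/8$ with probability at least $2/7$. For large $K$, the right side of (7) is then at least $(k-1)/64$. Success with probability $0.9$ therefore requires $4\epsilon m\ge(k-1)/64$. ∎

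## D Greedy Search: Proof of Theorem 4.1

**The instance.** Let $N=m$ for the norm order and $N=mk^2$ for the random order. Take orthonormal vectors $v,e_1,\dots,e_N,f_1,\dots,f_{k-1}$ and distinct numbers $g_1,\dots,g_N\in[2,3]$. Choose $0<\tau<1/(3N)$ with $N\tau^2\le1/\rho$.

The matrix has three kinds of rows:

- the *noisy rows* $g_iv+\tau e_i$ for $i\le N$;
- the *unit rows* $f_1,\dots,f_{k-1}$;
- the *dominant rows*, which are $4D^2$ copies of $v/2$ for the norm order, and the single row $Dv$ for the random order.

Here $D$ is a large integer. Projecting onto $\mathrm{span}(v,f_1,\dots,f_{k-1})$ shows that $\mathrm{OPT}\le N\tau^2\le1/\rho$. Also $\mathrm{OPT}>0$, since the rank exceeds $k$.

**What the search optimizes.** Let $\delta(S)$ be the distance from $v$ to $\mathrm{row}(SA)$. Let $F$ be the total squared norm of the non-dominant rows. Then
$$D^2\delta(S)^2\le\mathrm{err}(S,A)\le D^2\delta(S)^2+F .$$
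For the upper bound, project all rows onto the span of the point of $\mathrm{row}(SA)$ nearest to $v$.

The non-dominant rows have finitely many partial placements. So for large $D$, every choice made before the first dominant row minimizes $\delta(S)$.

During this period, suppose that bucket $j$ holds $n_j$ noisy rows and $q_j$ unit rows, and that its sum has $v$-coordinate $s_j$. The components orthogonal to $v$ of different bucket sums are orthogonal. Therefore
$$\delta(S)^2=\frac1{1+\Phi},\qquad\Phi=\sum_{j\text{ non-empty}}\frac{s_j^2}{\tau^2n_j+q_j},$$
and each choice maximizes $\Phi$.

**The choices it makes.** Suppose that the first $m$ rows are noisy. They go to distinct buckets, since $(g\pm g')^2/2<g^2+g'^2$ for distinct positive $g$ and $g'$. Each later noisy row receives the sign that increases $|s_j|$. Hence, from then until the first dominant row, every bucket has $2\le2n_j\le|s_j|\le3N$.

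Adding a unit row to a bucket with $q_j=0$ decreases $\Phi$ by at least $4/\tau^2-9N^2>9N^2$. Adding it to a bucket with $q_j\ge1$ decreases $\Phi$ by at most $9N^2$. So all unit rows that precede the first dominant row go to the same bucket.

In the norm order, the first $m$ rows are noisy and all $k-1$ unit rows precede the dominant rows. In the random order, the first $m$ rows are noisy with probability at least $1-1/k$. Independently, at least two unit rows precede the dominant row with probability $1-2/k$.

**No values help.** Suppose that $f_a$ and $f_b$ share a bucket. No other row has a component in $\mathrm{span}(f_a,f_b)$. So for any values, some unit vector $w$ in this plane is orthogonal to $\mathrm{row}(SA)$. Therefore
$$\mathrm{err}(S,A)\ge\|Aw\|^2=1\ge\rho\cdot\mathrm{OPT}.\qquad∎$$
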